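# Locating All Local Minimizers of a Quadratic Program, in Smoothed Polynomial Time for a Fixed Number of Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best and Ding (1997) reduced a non-convex quadratic program to the minimization of a function of $k$ parameters and matched the isolated local minimizers of the two problems. Their reduction can lose non-isolated local minimizers. We determine exactly which parametrizations with convex subproblems lose none. There is always one for which $k$ is the number of negative eigenvalues of the Hessian $H$.

We then give an exact algorithm for rational data and an arbitrary polyhedron. It finds all KKT points, all local minimizers, and a global minimizer if there is one. Suppose that $H+WW'$ is positive semi-definite, where $W$ has $k$ columns. Replace $H$ by $H-WEW'$, where $E$ is a random symmetric matrix with entries uniform on a fine grid in $[-\sigma,\sigma]$ and $\sigma\le 1/k$. The expected running time on the perturbed problem is then at most $(384/\sigma)^k$ times a polynomial in the input length. The exponent $k$ cannot be lowered.

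**Key words:** Global optimization, non-convex quadratic program, parametric quadratic programming, local minimizer, smoothed analysis.

## 1. Introduction

The problem studied in this paper is

$$\text{QP}\qquad \min\{F(x)=c'x+\tfrac12x'Hx \mid Ax\le b\},$$

where $H$ is a symmetric $n\times n$ matrix and $A$ has rows $a_1',\dots,a_m'$. The feasible region $R$ is assumed non-empty, but it may be unbounded or degenerate. An $n\times k$ matrix $W$ defines the parametric problem

$$\text{QP}(t)\qquad \min\{F(x)\mid x\in R,\ W'x=t\},$$

with solution set $X(t)$ and value $f(t)\in[-\infty,+\infty]$, and the derived problem

$$\text{NP}\qquad \min\{f(t)\mid t\in\mathbb R^k\}.$$

If $H$ is positive semi-definite on $\ker W'$, then every QP($t$) is convex.

Best and Ding (1997) take $H=C+DQ'+QD'$ with $C\succeq0$, and $W=D$. Their main result, Theorem 2.4, says that $x^*$ is an isolated (that is, strict) local minimizer of QP exactly when $t^*=D'x^*$ is one of NP and $X(t^*)=\{x^*\}$. They show by example that this fails for non-isolated minimizers. For $k=1$ they trace the whole solution path of QP($t$), and so obtain the global minimum, the isolated local minimizers and some of the others. The restriction to isolated minimizers remains in Ding (1996) and in Best and Ding (2000).

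We improve on this in two steps.

1. We remove the isolation hypothesis. Among the matrices $W$ with $H$ positive semi-definite on $\ker W'$, the correspondence holds for all local minimizers and all $c,A,b$ if and only if $H+\rho WW'\succeq0$ for some $\rho>0$. In the model of Best and Ding it suffices to use $D-Q$ in place of $D$.
2. We give an algorithm, for every $k$, that finds all local minimizers without tracing the parametric solution. For rational data and fixed $k$, it takes expected polynomial time after a small random perturbation of the concave part of the objective. The constraints, the linear term and the convex part are not perturbed. The bound involves no diameter or condition number.

The second step is the main result. It is a smoothed bound in the sense of Spielman and Teng (2004), and the minimizers found are those of the perturbed problem. The algorithm is also correct without perturbation, but may then take exponential time.

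Some such qualification is unavoidable. Global minimization is NP-hard with one negative eigenvalue (Pardalos and Vavasis, 1991). Kontogiannis, Pagourtzis and Panageas (2026) find a single local minimizer in polynomial time when there is one negative eigenvalue and the objective is bounded below. They also show that with two negative eigenvalues this task is NP-hard and finding a KKT point is CLS-complete. With two negative eigenvalues, testing local optimality or boundedness is also hard, because copositivity is then co-NP-complete (Chen and Xia, 2026).

For a general fixed number of negative eigenvalues, the known polynomial algorithms approximate the optimal value of a problem assumed to be bounded below (Vavasis, 1992; Del Pia, 2026). The closest smoothed result is that of Kelner and Nikolova (2007). It concerns global minimization of quasi-concave functions of fixed rank over integral polytopes with polynomially bounded vertices. We know of no published smoothed polynomial bound for solving indefinite problems with a fixed number of negative eigenvalues exactly, or for listing their local minimizers.

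Section 2 proves the correspondence and converts NP into a differentiable problem. Section 3 gives the algorithm, its analysis, and an example showing that the exponent in the bound is best possible. Unmarked norms are Euclidean for vectors and spectral for matrices.

## 2. The Relationships between QP, NP and a Differentiable Problem

A small example shows that the choice of parameter matters. Up to translation and scaling it is Example 2.3 of Best and Ding (1997).

EXAMPLE 2.1. Consider $\min\{x_1x_2\mid x_1\ge0,\ -1\le x_2\le1\}$. The local minimizers are the points $(0,x_2)'$ with $0<x_2\le1$. With $t=x_1$ we get $f(t)=-t$ on $t\ge0$, which has no local minimizer. With $t=x_1-x_2$ we get

$$f(t)=\begin{cases}0,&-1\le t\le0,\\ -t^2/4,&0\le t\le2,\\ 1-t,&t\ge2.\end{cases}$$

The local minimizers of $f$ now form the interval $[-1,0)$, on which $X(t)=\{(0,-t)'\}$. Every local minimizer of QP is recovered.

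Call $W$ *admissible* for $H$ if $H+\rho WW'\succeq0$ for some $\rho>0$.

THEOREM 2.1. *Let $H$ be positive semi-definite on $\ker W'$. The following are equivalent.*

*(i) $W$ is admissible for $H$.*

*(ii) For all $c$, $A$ and $b$, a point $x^*$ is a local minimizer of QP if and only if $t^*=W'x^*$ is a local minimizer of NP and $x^*\in X(t^*)$.*

*Proof.* The "if" part of (ii) always holds, since $F(x)\ge f(W'x)\ge f(t^*)=F(x^*)$ for feasible $x$ near $x^*$.

Assume that $G=H+\rho WW'\succeq0$, and let $x^*$ be a local minimizer of QP. Put $g=\nabla F(x^*)$. For $x\in R$ and $z=x-x^*$ we have $g'z\ge0$ and

$$F(x)-F(x^*)=g'z+\tfrac12\|G^{1/2}z\|^2-\tfrac\rho2\|W'z\|^2. \tag{2.1}$$

The right-hand side depends only on $Uz=(g'z,\,G^{1/2}z,\,W'z)$.

Suppose there are points $x^i\in R$ with $W'x^i\to t^*$ and $F(x^i)<F(x^*)$. The first two terms on the right of (2.1) are non-negative and the third tends to zero. Hence $U(x^i-x^*)\to0$. The system $Ay\le b$, $Uy=Ux^i$ is consistent. By the error bound of Hoffman (1952), it has a solution $y^i$ with

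$$\|y^i-x^*\|\le\kappa\|U(x^i-x^*)\|,$$

where $\kappa$ depends only on $A$ and $U$. Then $y^i\to x^*$ and $F(y^i)=F(x^i)<F(x^*)$, a contradiction. So $F(x)\ge F(x^*)$ for all $x\in R$ with $W'x$ near $t^*$. This proves (ii).

Now assume that $W$ is not admissible. Then there is a $z$ with

$$W'z=0,\qquad z'Hz=0,\qquad Hz\ne0$$

(compare Anstreicher and Wright, 2000). To see this, put $V=\ker H\cap\ker W'$. If there were no such $z$, then $H$ would be positive definite on $\ker W'\cap V^\perp$. By Finsler's lemma, $H+\rho WW'$ would be positive definite on $V^\perp$ for large $\rho$. This matrix annihilates $V$, so $W$ would be admissible.

Let $v=Hz/\|Hz\|^2$, so that $v'Hz=1$. Since $z$ minimizes $y'Hy$ on $\ker W'$, the vector $Hz$ is orthogonal to $\ker W'$. Therefore $W'v\ne0$. Take $c=0$ and

$$R=\{\alpha v+\beta z\mid 0\le\alpha\le1,\ |\beta|\le1\}.$$

On $R$ we have $F=\alpha\beta+\frac12\alpha^2v'Hv$, so $z$ is a local minimizer. But

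$$f(\alpha W'v)=-\alpha+\tfrac12\alpha^2v'Hv<0=f(0)$$

for small $\alpha>0$. Thus $W'z=0$ is not a local minimizer of NP, and (ii) fails. □

REMARK 2.1. If $H=C+DQ'+QD'$ with $C\succeq0$, then

$$H+(D-Q)(D-Q)'=C+DD'+QQ'\succeq0.$$

So Theorem 2.1 covers every problem of Best and Ding with no extra parameters. In general, the least number of columns of an admissible matrix is the number of negative eigenvalues of $H$. The corresponding eigenvectors attain it.

From now on $W$ is admissible and is scaled so that

$$G=H+WW'\succeq0 .$$

Let $E$ be a symmetric $k\times k$ matrix with $\|E\|\le1$. We consider

$$\text{QP}_E\qquad\min\{F_E(x)=c'x+\tfrac12x'H_Ex\mid x\in R\},\qquad H_E=H-WEW'.$$

Thus the concave part $-WW'$ of $H=G-WW'$ is replaced by $-W(I+E)W'$, and $E=0$ gives QP. The sets $X(t)$ do not depend on $E$, and $f$ becomes $f_E(t)=f(t)-\frac12t'Et$. The matrix $W$ is admissible for $H_E$, because $H_E+2WW'=G+W(I-E)W'\succeq0$.

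The function $f_E$ can be non-differentiable or infinite. We therefore move the parameter into the objective:

$$\text{CP}(s)\qquad\min\{F(x)+\|W'x\|^2-s'W'x\mid x\in R\}.$$

This problem is convex, with Hessian $G+WW'$, and it does not involve $E$.

LEMMA 2.1. *If there is a vector $d$ with*

$$Ad\le0,\qquad Gd=0,\qquad W'd=0,\qquad c'd<0, \tag{2.2}$$

*then every $\mathrm{QP}_E$ is unbounded below and has no KKT point. Otherwise every CP($s$) has a solution, $W'x$ takes a single value $p(s)$ on its solution set, and*

$$\|p(s)-p(\hat s)\|^2\le(s-\hat s)'(p(s)-p(\hat s)). \tag{2.3}$$

*If $x^*$ is one solution of CP($s$), then the solution set is*

$$X(p(s))=\{x\in R\mid W'x=W'x^*,\ Hx=Hx^*,\ c'x=c'x^*\}. \tag{2.4}$$

*Proof.* Under (2.2), $d$ is a recession direction of $R$ and $\nabla F_E(x)'d=c'd<0$ for all $x$. This gives the first claim.

A feasible convex quadratic program has a solution unless some recession direction lies in the kernel of its Hessian and decreases its linear term (Eaves, 1971). Now $(G+WW')d=0$ holds exactly when $Gd=0$ and $W'd=0$. So for CP($s$) such a direction satisfies (2.2).

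Let $x$ and $\hat x$ solve CP($s$) and CP($\hat s$). Adding their first-order optimality inequalities gives

$$(x-\hat x)'G(x-\hat x)+\|W'(x-\hat x)\|^2\le(s-\hat s)'W'(x-\hat x).$$

For $s=\hat s$ this shows that $W'x$ and $Gx$, and hence $Hx$, are constant on the solution set. For general $s,\hat s$ it gives (2.3).

Once $W'x$ and $Hx$ are fixed, the objective differs from $c'x$ by a constant. So the solution set is the right-hand side of (2.4). It equals $X(p(s))$ because the objective differs from $F$ by a constant on the set $W'x=p(s)$. □

Condition (2.2) can be tested by linear programming, and we assume henceforth that it has no solution. Let $\varphi(s)$ be the value of CP($s$). Put $\Theta=2I+E\succ0$ and define

$$\psi_E(s)=\tfrac12s'\Theta^{-1}s+\varphi(s),\qquad r_E(s)=s-\Theta p(s).$$

The construction is classical in kind: $p$ is a proximal map (Moreau, 1965), and $\psi_E$ is a dual of $f_E$ in the sense of Toland (1979). For $k=1$, Kontogiannis et al. (2026) use a related function and lift its local minimizers to QP. Theorem 2.1 supplies the converse, which is needed to find all of them.

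THEOREM 2.2. *The function $\psi_E$ is finite and continuously differentiable on $\mathbb R^k$, with $\nabla\psi_E=\Theta^{-1}r_E$.*

*(a) The set of KKT points of $\mathrm{QP}_E$ is the disjoint union of the polyhedra $X(p(s))$ over the zeros $s$ of $r_E$.*

*(b) The set of local minimizers of $\mathrm{QP}_E$ is the union of the polyhedra $X(p(s))$ over the local minimizers $s$ of $\psi_E$.*

*Proof.* A solution of CP($s$) is feasible for CP($s+d$), and conversely. Hence

$$-p(s+d)'d\le\varphi(s+d)-\varphi(s)\le-p(s)'d.$$

By (2.3), $p$ is continuous. So $\nabla\varphi=-p$, which gives the formula for $\nabla\psi_E$.

(a) Let $x\in R$ and $t=W'x$. The gradient at $x$ of the objective of CP($\Theta t$) is $\nabla F(x)-WEt=\nabla F_E(x)$. Thus $x$ is a KKT point of $\mathrm{QP}_E$ exactly when it solves CP($\Theta t$). In that case $p(\Theta t)=t$, so $\Theta t$ is a zero of $r_E$. Conversely, if $r_E(s)=0$, then every $x\in X(p(s))$ solves CP($s$) and satisfies $\Theta W'x=s$. Distinct zeros have distinct values $p(s)=\Theta^{-1}s$, so the union is disjoint.

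(b) Completing the square gives

$$\psi_E(s)=\min_t\{f_E(t)+\tfrac12(s-\Theta t)'\Theta^{-1}(s-\Theta t)\},$$

and the minimum is attained at $t=p(s)$. Therefore

$$f_E(p(s))\le\psi_E(s),\qquad\psi_E(\Theta t)\le f_E(t) \tag{2.5}$$

for all $s$ and $t$. Let $s^*$ be a zero of $r_E$ and $t^*=p(s^*)$. Both inequalities are equalities at $s^*$ and $t^*$. By (2.5) and the continuity of $p$, the point $s^*$ is a local minimizer of $\psi_E$ exactly when $t^*$ is one of $f_E$. Local minimizers of $\mathrm{QP}_E$ are KKT points, and those of $\psi_E$ are zeros of $r_E$. So (b) follows from (a) and Theorem 2.1. □

## 3. The Case of $k$ Negative Eigenvalues

Let $c,H,W,A,b$ be rational, with $H+WW'\succeq0$ and $1\le k\le n$. Fix a rational $\sigma\in(0,1/k]$ and an integer $B$ with $2^B\ge2\sqrt k$. Let $\mathcal E$ be the set of symmetric $k\times k$ matrices with entries in

$$\{\,j\sigma2^{-B}\mid j\in\mathbb Z,\ |j|\le2^B\}.$$

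Probabilities refer to a uniformly distributed $E\in\mathcal E$. Let $L$ be $B$ plus the binary length of the data and of $\sigma$. We write $\operatorname{poly}(L)$ for polynomials that do not depend on $k$.

For rational $s$, a solution of CP($s$) and its multipliers can be computed exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980). So $r_E$ is easy to evaluate.

Every $E\in\mathcal E$ has absolute row sums at most 1. Hence $\|E\|\le1$ and $\|\Theta t\|_\infty\le3\|t\|_\infty$. By (2.3), both $p$ and $s\mapsto s-2p(s)$ are non-expansive. Since $r_E(s)=s-2p(s)-Ep(s)$, it follows that

$$\|r_E(s)-r_E(\hat s)\|\le2\|s-\hat s\|. \tag{3.1}$$

We will find the zeros of $r_E$ by subdivision. Summing the probabilities that individual cells survive is a familiar way to analyze such methods; see, for example, Cucker, Ergür and Tonelli-Cueto (2019). Two facts make it effective here. The constant in (3.1) does not depend on the data. Also, near a zero the noise $Ep(s)$ is proportional to $\|s\|$, so every scale obeys the same bound.

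The first two lemmas allow exact termination and limit the number of scales. For $J\subseteq\{1,\dots,m\}$, let $Z_J$ be the polyhedron of triples $(s,x,u)$ satisfying

$$\begin{gathered}c+(G+WW')x-Ws+A'u=0,\\ a_i'x=b_i,\ u_i\ge0\quad(i\in J),\qquad a_i'x\le b_i,\ u_i=0\quad(i\notin J).\end{gathered}$$

Let $S_J$ be its projection onto the $s$-space. The sets $S_J$ cover $\mathbb R^k$. Since $Z_J$ is convex and $p(s)=W'x$ on it, $p$ is affine on $S_J$. Fix a matrix $P_J$ with

$$p(s)-p(\hat s)=P_J(s-\hat s)\qquad(s,\hat s\in S_J).$$

None of these objects depends on $E$.

Let $\Delta$ be a $k$-dimensional simplex with vertices $s^0,\dots,s^k$. Let $x^i$ be a solution of CP($s^i$), with multiplier vector $u^i$. We say that these pairs *certify* $\Delta$ if

$$(u^i)'(b-Ax^j)=0\qquad(0\le i,j\le k).$$

LEMMA 3.1. *A certified simplex is contained in some $S_J$. There is a family of at most $4^m$ hyperplanes, independent of $E$, such that a simplex meeting none of them is certified by every choice of the pairs $(x^i,u^i)$.*

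*Proof.* If $\Delta$ is certified, let $J$ be the union of the supports of the $u^i$. All the triples $(s^i,x^i,u^i)$ lie in $Z_J$, so $\Delta\subseteq S_J$.

The polyhedron $Z_J$ is defined by equations and $m$ inequalities, so it has at most $2^m$ non-empty faces. Distinct faces of $S_J$ have distinct faces of $Z_J$ as preimages. Hence the boundary of $S_J$ is covered by at most $2^m$ hyperplanes; one suffices if $S_J$ has no interior. Collect these hyperplanes over all $J$. If $\Delta$ meets none of them, it lies in the interior of every $S_J$ that it meets.

For such a $\Delta$, suppose that $u^i_h>0$ and $a_h'x^j<b_h$ for some $h,i,j$. Let $J$ be the active set of $x^j$. Then $(s^j,x^j,u^j)\in Z_J$, so $s^i$ is an interior point of $S_J$. We can therefore write

$$s^i=\lambda s^j+(1-\lambda)\hat s,\qquad 0<\lambda<1,\quad(\hat s,\hat x,\hat u)\in Z_J.$$

The point $\lambda x^j+(1-\lambda)\hat x$ solves CP($s^i$), and constraint $h$ is inactive there. But in a convex program a multiplier vector is complementary to every solution. This contradicts $u^i_h>0$. □

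LEMMA 3.2. *One can compute a positive integer $\Lambda\le\operatorname{poly}(L)$, independent of $E\in\mathcal E$, with the following property. If $r_E$ has finitely many zeros in*

$$\Omega=\{s\mid 2^{-\Lambda}\le\|s\|_\infty\le2^\Lambda\},$$

*then it has no zeros outside $\Omega\cup\{0\}$.*

*Proof.* The zero set of $r_E$ is the union of the convex sets

$$Y_J=\{s\mid(s,x,u)\in Z_J\text{ and }s=\Theta W'x\text{ for some }x,u\}.$$

Suppose that $Y_J$ contains a point with $s_i>0$; the case $s_i<0$ is the same. Maximize $\tau$ subject to the system defining $Y_J$, $\tau\le s_i$ and $\tau\le1$. This linear program has size $\operatorname{poly}(L)$, uniformly in $J$ and $E$. So it has an optimal solution of size $\operatorname{poly}(L)$ (Schrijver, 1986, Chapter 10), and there $s_i>0$.

Thus, for a suitable $\Lambda$, every $Y_J$ containing a non-zero point meets the interior of $\Omega$. If such a convex set has only finitely many points in $\Omega$, it is a single point. □

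Divide $\Omega$ into the $2\Lambda$ *shells*

$$\{s\mid 2^l\le\|s\|_\infty\le2^{l+1}\},\qquad-\Lambda\le l<\Lambda.$$

The *cubes of depth $j$* in shell $l$ are the closed cubes of the grid $2^{l-j}\mathbb Z^k$ that lie in the shell. They cover it, and there are at most $(4\cdot2^j)^k$ of them. A cube with centre $z$ and side $\delta$ *passes* if

$$\|r_E(z)\|^2\le k\delta^2.$$

By (3.1), every cube containing a zero passes.

**Procedure SEARCH.**

1. Test all cubes of depth 0. For $j=0,\dots,B-1$, split each tested cube of depth $j$ that passes into $2^k$ cubes of depth $j+1$, and test these.
2. For each tested cube of depth $B$ that passes, with centre $z$ and side $\delta$, form the simplex $\Delta$ with vertices
$$s^0=z-\delta(1,\dots,1)',\qquad s^i=s^0+2k\delta e_i\quad(1\le i\le k).$$
It contains the cube in its interior. Solve CP at the vertices. If $\Delta$ is not certified, report *failure*.
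3. Compute the Jacobian $P$ of $p$ on $\Delta$ from the values at the vertices. If $I-\Theta P$ is singular, report *failure*. Otherwise find the zero of the affine map that agrees with $r_E$ on $\Delta$, and keep it if it lies in the cube.
4. Remove repetitions, and add $s=0$ if $p(0)=0$.

If SEARCH does not fail, it finds all zeros in $\Omega$, and these are finite in number. By Lemma 3.2 it then returns all zeros of $r_E$.

LEMMA 3.3. *If $2\sqrt k\le2^j\le2^B$, then a given cube of depth $j$ passes with probability at most $(48\cdot2^{-j}/\sigma)^k$.*

*Proof.* Let the cube lie in shell $l$, with centre $z$ and side $\delta=2^{l-j}$. The vector $t=p(z)$ does not depend on $E$. We may assume that the cube passes for some $E\in\mathcal E$. For this $E$,

$$3\|t\|_\infty\ge\|\Theta t\|_\infty\ge\|z\|_\infty-\sqrt k\,\delta\ge2^{l-1}.$$

So there is an index $h$ with $\delta/|t_h|\le6\cdot2^{-j}$.

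The cube passes exactly when $Et$ lies in the ball with centre $z-2t$ and radius $\sqrt k\,\delta$. If $\|v\|\le\sqrt k\,\delta$, then $\sum_i\lfloor|v_i|/\delta\rfloor\le k$. Hence this ball is covered by at most $2^k\binom{2k}{k}\le8^k$ axis-parallel cubes of side $\delta$.

Fix one of the covering cubes, and condition on the entries of $E$ outside row and column $h$. For $i\ne h$, the coordinate $(Et)_i$ equals $E_{ih}t_h$ plus a constant. Once these $k-1$ independent entries are revealed, $(Et)_h$ equals $E_{hh}t_h$ plus a constant. So $Et$ lies in the covering cube only if $k$ independent entries, in turn, fall into prescribed intervals of length $6\cdot2^{-j}$.

Such an interval contains at most

$$6\cdot2^{B-j}/\sigma+1\le12\cdot2^{B-j}/\sigma$$

of the $2^{B+1}+1$ possible values. Its probability is therefore at most $6\cdot2^{-j}/\sigma$. Multiplying these bounds and summing over the covering cubes proves the lemma. □

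LEMMA 3.4. *Put $N=(192/\sigma)^k$. The expected running time of SEARCH is at most $2^kN\operatorname{poly}(L)$. It fails with probability at most $5k\Lambda4^m2^{-B}N$. The probability that $r_E$ has infinitely many zeros is at most $k2^{m-B}$.*

*Proof.* In each shell and at each depth $j\le B$, the expected number of passing cubes is at most $N$. For $2^j\ge2\sqrt k$ this follows from Lemma 3.3. For smaller $j$ there are at most $(8\sqrt k)^k\le N$ cubes altogether. So the expected number of tested cubes is at most $2\Lambda(B+1)2^kN$. All centres and vertices have size $\operatorname{poly}(L)$, and each tested cube costs $\operatorname{poly}(L)$ operations.

Consider one of the hyperplanes of Lemma 3.1. Write it as $w's=\beta$ with, say, $|w_1|=\|w\|_\infty=1$. If it meets the simplex of a cube with centre $z$ and side $\delta$, then $|w'z-\beta|\le3k\delta$. Among the depth-$B$ centres in one shell that differ only in the first coordinate, at most $6k+1\le7k$ satisfy this inequality. By Lemma 3.3, the probability that some such cube in the shell passes is at most

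$$7k\,(4\cdot2^B)^{k-1}(48\cdot2^{-B}/\sigma)^k\le2k\,2^{-B}N.$$

Summing over shells and hyperplanes bounds the probability of failure in Step 2 by $4k\Lambda4^m2^{-B}N$.

In Step 3 we have $P=P_J$ for some $J$, by Lemma 3.1. The function $\det(I-(2I+E)P_J)$ is a polynomial of degree at most $k$ in the independent entries of $E$. It is not identically zero, since it equals 1 at $E=-2I$. By the Schwartz–Zippel lemma (Schwartz, 1980), it vanishes with probability at most $k2^{-B}$.

So, with probability at least $1-k2^{m-B}$, all the matrices $I-\Theta P_J$ are non-singular. In that event Step 3 does not fail. Moreover $r_E$ is then injective on each $S_J$, so it has finitely many zeros. □

It remains to classify the zeros, to decide boundedness, and to deal with failure. We use three known facts.

- **(F1)** A KKT point $x$ of $\mathrm{QP}_E$ is a local minimizer exactly when $d'H_Ed\ge0$ on the cone
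$$\mathcal C(x)=\{d\mid\nabla F_E(x)'d\le0,\ a_i'd\le0\text{ for all }i\text{ active at }x\}$$
(Majthay, 1971; Contesse, 1980).
- **(F2)** A quadratic function that is bounded below on a non-empty polyhedron attains its minimum there (Frank and Wolfe, 1956).
- **(F3)** A consistent rational system of linear inequalities and one quadratic inequality, all non-strict, has a solution of polynomial size (Vavasis, 1990; Del Pia, Dey and Molinaro, 2017).

THEOREM 3.1. *Let the data be rational, with $R\neq\emptyset$ and $H+WW'\succeq0$, where $W$ has $k$ columns and $1\le k\le n$. Let $0<\sigma\le1/k$ and $B\ge6(m+2n+1)$. There is a deterministic algorithm which, for every $E\in\mathcal E$, computes the following exactly.*

*(a) A finite list of convex sets whose union is the set of KKT points of $\mathrm{QP}_E$. Each set is marked either as consisting of local minimizers or as containing none. Each is given by a linear system of size $\operatorname{poly}(L)$, possibly with strict inequalities and auxiliary variables.*

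*(b) A global minimizer of $\mathrm{QP}_E$, or the conclusion that $\mathrm{QP}_E$ is unbounded below.*

*For uniformly distributed $E\in\mathcal E$, the expected number of bit operations is at most*

$$(384/\sigma)^k\operatorname{poly}(L).$$

*With probability at least $1-k2^{m-B}$, the listed sets are the connected components of the KKT set, and each is a polyhedron of the form (2.4).*

*Proof.* If (2.2) has a solution, Lemma 2.1 gives the answer. Otherwise put $M=m+2n+1$. We run SEARCH on at most three problems. Each has at most $M$ constraints, uses the same $H$, $W$ and $E$, and has data of size $\operatorname{poly}(L)$ that do not depend on $E$. Suppose first that no run fails.

*KKT points.* Run SEARCH on $\mathrm{QP}_E$. For each zero $s$, solve CP($s$) and list the polyhedron (2.4). By Theorem 2.2 these disjoint polyhedra make up the KKT set. Each of them consists of local minimizers or contains none, and $F_E$ is constant on each. In particular, when the feasible region is a polytope, this step yields the minimum of $F_E$ as the least of these constants.

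*Classification.* A zero $s\ne0$ lies in the interior of a certified simplex. There $\psi_E$ is quadratic with Hessian $\Theta^{-1}-P$. By Theorem 2.2(b), $X(p(s))$ consists of local minimizers exactly when $\Theta^{-1}-P\succeq0$.

If $s=0$ is a zero, let $x^0$ be the computed solution of CP(0). Since $W'x^0=0$, we have $\nabla F_E(x^0)=c+Hx^0$. So $\mathcal C(x^0)$ does not depend on $E$. A second run of SEARCH computes

$$\min\{\tfrac12d'H_Ed\mid d\in\mathcal C(x^0),\ \|d\|_\infty\le1\}. \tag{3.2}$$

By (F1), $X(0)$ consists of local minimizers exactly when this value is zero.

*Global minimization.* If there is no KKT point, $\mathrm{QP}_E$ is unbounded below by (F2). Otherwise let $v$ be the least value of $F_E$ at a KKT point. Its size is at most $\operatorname{poly}(L)$, uniformly in $E$. By (F3) we can choose $\Lambda_1\le\operatorname{poly}(L)$, independent of $E$, so that the polytope

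$$R_1=\{x\in R\mid\|x\|_\infty\le2^{\Lambda_1}\}$$

is non-empty and contains a point with $F_E(x)\le v-1$ whenever $R$ does. A third run of SEARCH computes the minimum of $F_E$ on $R_1$. If this minimum is less than $v$, then $\mathrm{QP}_E$ is unbounded below by (F2). Otherwise $F_E>v-1$ on $R$, and by (F2) any KKT point of value $v$ is a global minimizer.

*Failure.* If any run fails, we use enumeration instead. For $J\subseteq K\subseteq\{1,\dots,m\}$, let $X_{JK}$ be the set of KKT points of $\mathrm{QP}_E$ that have active set $K$ and a multiplier vector with support $J$. These $3^m$ convex sets cover the KKT set. Linear programming decides whether one of them is empty and, if not, finds a point in it.

For $x,y\in X_{JK}$, both $\nabla F_E(x)$ and $\nabla F_E(y)$ are orthogonal to $y-x$. Since $F_E$ is quadratic, $F_E(x)=F_E(y)$. The same enumeration therefore minimizes a quadratic function over a polytope with at most $M$ constraints in time $3^M\operatorname{poly}(L)$.

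At every point of $X_{JK}$ the cone in (F1) equals

$$\{d\mid a_i'd=0\ (i\in J),\ a_i'd\le0\ (i\in K\setminus J)\}.$$

So one problem of the form (3.2) classifies the whole set. Part (b) is obtained from $R_1$ as before. If $W'x$ is constant on every $X_{JK}$, which is again a linear programming question, then $r_E$ has finitely many zeros, and we list the polyhedra (2.4) instead. The total time is at most $9^M\operatorname{poly}(L)$.

*Running time.* By Lemma 3.4, the three runs and the processing of their output take expected time $2^kN\operatorname{poly}(L)$. Since $B\ge6M$, enumeration contributes at most

$$4^M2^{-B}N\cdot9^M\operatorname{poly}(L)\le N\operatorname{poly}(L)$$

to the expectation. Finally, $2^kN=(384/\sigma)^k$. The last assertion of the theorem follows from the last assertion of Lemma 3.4. □

The perturbation does not change the sets $X(t)$, so non-isolated local minimizers can persist for every $E$. When the list consists of the polyhedra (2.4), the isolated local minimizers are those polyhedra of local minimizers that are single points.

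The matrix $W$ need not be supplied, and it can be chosen so that the perturbation is small relative to $H$.

COROLLARY 3.1. *Let QP have rational data, let $H$ have $k\ge1$ negative eigenvalues, and let $\varepsilon\in(0,1]$ be rational. A randomized algorithm produces a rational symmetric matrix $\tilde H$ with*

$$\operatorname{rank}(\tilde H-H)\le k,\qquad\|\tilde H-H\|\le\varepsilon|\lambda_{\min}(H)|,$$

*together with the outputs (a) and (b) of Theorem 3.1 for the problem with Hessian $\tilde H$. The output is always correct. The expected time is at most $(1152k/\varepsilon)^k$ times a polynomial in the input length.*

*Proof.* Let $H_-$ denote the projection of $-H$ onto the positive semi-definite cone. Let $\Pi$ be the orthogonal projector onto the range of $H$, which is rational. Cauchy's root bound gives a rational $\mu\in(0,1]$ of polynomial size such that every non-zero eigenvalue of $H$ has absolute value at least $\mu$. Put $\eta=\mu/4$.

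By Del Pia (2026, Theorem 2), one can compute in polynomial time a rational orthogonal matrix $O$ such that the off-diagonal part of $O'HO$ has Frobenius norm at most $\eta$. Let $\Gamma=\operatorname{diag}(\gamma_i)$ be the diagonal part. Projection onto a convex cone is non-expansive in the Frobenius norm, so $\|O\Gamma_-O'-H_-\|\le\eta$.

By Weyl's inequality, exactly $k$ of the $\gamma_i$ are less than $-\eta$. For these indices choose rationals $\alpha_i$ with $|\alpha_i^2+2\gamma_i|\le\eta$, and let $W_0$ have the columns $\alpha_iOe_i$. Then

$$\|W_0W_0'-2H_-\|\le2\eta+2\eta=\mu.$$

For $W=\Pi W_0$ this gives $-\mu\Pi\preceq WW'-2H_-\preceq\mu\Pi$. Since $H+2H_-\succeq\mu\Pi$, we obtain

$$H+WW'\succeq0,\qquad\|WW'\|\le3|\lambda_{\min}(H)|.$$

Now take $\sigma=\varepsilon/(3k)$ and $B=6(m+2n+1)$, draw $E$ from $\mathcal E$, and apply Theorem 3.1 with $\tilde H=H_E$. □

Our last example shows that the exponent of $1/\sigma$ is best possible, and that the perturbation does not help a method that traces the whole path. It uses the sawtooth approximation of the square due to Yarotsky (2017).

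EXAMPLE 3.1. Let $q\ge1$. The variables are $y_{ij}$ for $1\le i\le k$ and $0\le j\le q$. The problem is

$$\begin{aligned}\text{minimize: }\ &\tfrac12\sum_{i=1}^k\Big(y_{i0}-y_{i0}^2-\sum_{j=1}^q4^{-j}y_{ij}\Big)\\ \text{subject to: }\ &0\le y_{i0}\le1,\qquad0\le y_{ij}\le T(y_{i,j-1})\quad(j\ge1),\end{aligned}$$

where $T(\tau)=\min\{2\tau,2-2\tau\}$. The constraints are equivalent to $k(3q+2)$ linear inequalities. We take $t_i=y_{i0}$, so that $H=-WW'$.

Put $V_q(\tau)=\sum_{j=1}^q4^{-j}T^j(\tau)$, where $T^j$ is the $j$-th iterate, and $V_0=0$. Each $V_q$ has Lipschitz constant less than 1, so $y+V_{q-1}(y)$ is strictly increasing. By induction on $q$, the unique solution of QP($t$) for $t\in[0,1]^k$ is $y_{ij}=T^j(t_i)$. Iterating the identity

$$\tau(1-\tau)=\tfrac14T(\tau)+\tfrac14T(\tau)(1-T(\tau))$$

then gives

$$f(t)=\tfrac12\,4^{-q}\sum_{i=1}^kT^q(t_i)\big(1-T^q(t_i)\big).$$

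Let $t^0$ be a point of $2^{-q}\mathbb Z^k\cap[0,1]^k$. For small $d$ with $t^0+d\in[0,1]^k$, we have $f(t^0+d)=\frac12\sum_i|d_i|(2^{-q}-|d_i|)$. Since $\|Et^0\|_\infty\le k\sigma$ and $\|E\|\le1$,

$$f_E(t^0+d)-f_E(t^0)\ge(2^{-q-1}-k\sigma)\|d\|_1-\|d\|^2.$$

Let $\sigma<1/(4k)$ be a power of two, and let $q$ be the largest integer with $2^{-q-1}>k\sigma$. Then every such $t^0$ gives an isolated local minimizer. So, for every $E\in\mathcal E$, the problem $\mathrm{QP}_E$ has at least

$$(2^q+1)^k\ge(4k\sigma)^{-k}$$

isolated local minimizers. Its input length is polynomial in $k$ and $\log(1/\sigma)$. Hence, for fixed $k$ and $\alpha<k$, no method can list them in expected time $\sigma^{-\alpha}\operatorname{poly}(L)$.

Now take $k=1$, fix $\sigma$, and let $q$ grow. The solution path of QP($t$) has $2^q$ linear pieces for every $E$, and the method of Best and Ding visits all of them. The algorithm of Theorem 3.1 takes expected time polynomial in $q$.

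## 4. Conclusions

A parametrization with convex subproblems preserves all local minimizers, for every linear term and feasible region, exactly when it is admissible. An admissible parametrization needs only as many parameters as the Hessian has negative eigenvalues. It leads to a differentiable unconstrained problem whose stationary points and local minimizers describe those of QP.

For rational data this gives an exact algorithm for the KKT set, the set of local minimizers and the global minimum on any polyhedron. After a random perturbation of size $\sigma\le1/k$ of the concave part, its expected running time is $(384/\sigma)^k\operatorname{poly}(L)$. The exponent $k$ is optimal. We have not tried to optimize the constant or the polynomial.
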